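# ON THE NONEXISTENCE OF AN ALWAYS CONVERGENT LOCAL HOMOTOPY FOR NONLINEAR $P_*$ COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

With suitable parameters, the homotopy trajectory of Zhao and Li converges for every solvable continuous monotone complementarity problem and stays bounded for every solvable continuous $P_*(\tau)$ problem. We show that its convergence cannot be extended to any $\tau>0$, even by redesigning the homotopy. Let $n\ge2$ and $\tau>0$, and fix any homotopy system formulated in terms of the parameter, the point $x$, and the value and derivatives of the mapping at $x$. We construct an infinitely differentiable $P_*(\tau)$ problem, with a nonempty compact convex solution set, on which the solutions of the homotopy system accumulate either at no solution or at more than one. We also bound the oscillation from below for derivative-free homotopies that are uniquely solvable on $P$-matrix problems and converge on the problems $f(x)=x-t$, $t>0$. For each such homotopy, the worst-case relative distance between two accumulation points is at least $(1-o(1))\tau/(2+\tau)$ as $n\to\infty$, uniformly in $\tau$. For the Zhao–Li trajectory it is exactly $\tau/(2+\tau)$ when $n\ge2$, so that trajectory is asymptotically optimal in this class.

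**1. Introduction.** Throughout, $R^n_+$ and $R^n_{++}$ are the sets of nonnegative and of positive vectors, $e=(1,\dots,1)^T$, and $e^i$ is the $i$th coordinate vector. The norm $\|\cdot\|$ is Euclidean. The product $x\circ y$ and the vectors $[x]_+=\max\{x,0\}$ and $[x]_-=\min\{x,0\}$ are formed componentwise. "Smooth" means $C^\infty$. For a square matrix $A$, not necessarily symmetric, $A\succ0$ ($A\succeq0$) means that $v^TAv>0$ ($\ge0$) for all $v\ne0$.

For $f:R^n\to R^n$, the complementarity problem CP($f$) asks for a point of the set
$$\mathrm{SOL}(f)=\{x:\ x\ge0,\ f(x)\ge0,\ x^Tf(x)=0\}.$$
Given $\tau\ge0$, we call $f$ a $P_*(\tau)$-function if, for all $x,u\in R^n$,
$$(x-u)\circ(f(x)-f(u))\in\mathcal A:=\{v:\ (1+\tau)e^T[v]_++e^T[v]_-\ge0\}.$$
The case $\tau=0$ is monotonicity. In the notation $P_*(\kappa)$ of Kojima, Megiddo, Noma, and Yoshise (1991), $\tau=4\kappa$.

Zhao and Li (2001) introduced the system
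$$x\circ y=\theta a,\qquad y=(1-\theta)(f(x)+\phi(\theta)x)+\theta b,\qquad (x,y)>0,\tag{1}$$
where $\theta\in(0,1)$, $(a,b)\in R^n_{++}\times R^n$, and $\phi$ is continuous and strictly increasing with $\phi(0)=0$. We always assume that $\theta/\phi(\theta)\to0$ as $\theta\to0$. For continuous $f$, their Theorems 4.2, 5.1, and 5.2 give the following facts.

- If $f$ is a $P_0$-function, in particular a $P_*(\tau)$-function, then (1) has a unique solution $(x(\theta),y(\theta))$.
- If $f$ is a $P_*(\tau)$-function and CP($f$) is solvable, then $x(\theta)$ stays bounded as $\theta\to0$. It converges if $\mathrm{SOL}(f)$ has a least element.
- If $f$ is monotone and CP($f$) is solvable, then $x(\theta)$ converges to the least 2-norm solution.

An algorithm that follows this trajectory was given by Zhao and Li (2006). For the related Tikhonov trajectory, see Sznajder and Gowda (1998), Tseng (1998), Facchinei and Kanzow (1999), and Facchinei and Pang (2003, Chapter 12).

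Particular trajectories are known to behave badly. Gilbert et al. (2005) constructed oscillating central paths for convex programs with smooth data. Bolte and Pauwels (2022) constructed a nonconvergent central path for a Legendre barrier, and a Tikhonov path of infinite length. These problems are monotone, so convergence can be secured by the right choice of homotopy. This leads to the following question: *Is there a homotopy whose trajectory converges for all solvable $P_*(\tau)$ problems, at least when $\tau$ is small and $f$ is smooth?* We use two definitions to make the question precise.

DEFINITION 1.1. A *homotopy* on $R^n$ is a rule $\mathcal H$ that assigns a set $\mathcal H_\theta(f)\subseteq R^n$ to each smooth $f$ and each $\theta\in(0,1)$. It is *local* if the statements $x\in\mathcal H_\theta(f)$ and $x\in\mathcal H_\theta(g)$ are equivalent whenever $f$ and $g$ have the same Taylor series at $x$. Its *limit set* is
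$$\Omega(f)=\{\lim x^j:\ x^j\in\mathcal H_{\theta_j}(f),\ \theta_j\to0\}.$$

Every system of equations and inequalities in $\theta$, $x$, $f(x)$, $f'(x),\dots$ and auxiliary variables defines a local homotopy. No continuity is required. Examples are (1), the central path, the trajectory of Kojima, Megiddo, and Noma (1991), the smoothing paths of Chen and Harker (1993) and Hotta and Yoshise (1999), and CP($f+G_\theta$) for any fixed family of regularizers $G_\theta$.

DEFINITION 1.2. A homotopy is *regular* if the following conditions hold.

(a) There are sets $\Gamma_\theta\subseteq R^{2n}$ such that $\mathcal H_\theta(f)=\{x:(x,f(x))\in\Gamma_\theta\}$.

(b) $\mathcal H_\theta(f)$ is a single point whenever $f(x)=Mx+q$ with a $P$-matrix $M$.

(c) If $f(x)=x-t$ with $t\in R^n_{++}$, this point tends to $t$ as $\theta\to0$.

The System (1), the Tikhonov trajectory, and the central path are regular. We measure nonconvergence by
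$$\mathrm{osc}(\mathcal H,\tau)=\sup\frac{\|x-u\|}{\|x+u\|},$$
where the supremum is over all smooth $P_*(\tau)$-functions $f$ and all distinct $x,u\in\Omega(f)\cap\mathrm{SOL}(f)$, with $\sup\varnothing=0$. Put
$$K=1+\tau,\qquad \omega=\frac{K-1}{K+1}=\frac{\tau}{2+\tau}.$$

We prove three results for every $\tau>0$.

(r$_1$) If $n\ge2$, every local homotopy fails on some smooth $P_*(\tau)$ problem with a nonempty compact convex solution set: its limit set contains either no solution or more than one (Theorem 4.1).

(r$_2$) Every regular homotopy has $\mathrm{osc}\ge\omega^2/84$ if $n\ge3$, and $\mathrm{osc}\ge(1-\varepsilon)\omega$ if $n\ge n_0(\varepsilon)$ (Theorem 5.1).

(r$_3$) The System (1) has $\mathrm{osc}=\omega$ for every $n\ge2$ (Theorem 5.2).

Thus, for $n\ge2$, an always convergent local homotopy exists exactly when $\tau=0$. We know of no earlier obstruction that applies to all homotopies of this kind.

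In these results the homotopy, including parameters such as $a$, $b$, and $\phi$, is fixed before $f$ is chosen. If $\mathcal H_\theta(f)$ has several points, the results concern the whole set and not a selected branch. They do not cover algorithms that adapt to their own history.

Section 2 collects the tools. In §3 we construct mappings with prescribed accumulation points. Result (r$_1$) is proved in §4, and (r$_2$) and (r$_3$) in §5. Section 6 examines the assumptions, and §7 concludes.

**2. Preliminaries.** From now on $\tau>0$. Let $\mathcal D$ be the set of positive diagonal matrices $D=\mathrm{diag}(d)$ with $\max_i d_i\le K\min_i d_i$. It is convex and closed under inversion. The subset $\mathcal D^\circ$ defined by the strict inequality is convex, open among diagonal matrices, dense in $\mathcal D$, and contains $I$. Maximizing $d^Tv$ over $d\in[1,K]^n$ shows that
$$v\in\mathcal A\iff e^Tv+\omega\|v\|_1\ge0\iff e^TDv\ge0\ \text{ for some }D\in\mathcal D.\tag{2}$$
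The set $\mathcal A$ is a closed cone, and $\mathcal A+R^n_+=\mathcal A$.

LEMMA 2.1 (HADAMARD; see Ortega and Rheinboldt 1970, Theorem 5.3.10). *If $F:R^n\to R^n$ is $C^1$ and $F'(x)^{-1}$ exists and is bounded on $R^n$, then $F$ is a diffeomorphism of $R^n$ onto itself.*

The next lemma lets us check the $P_*$ property pointwise. Its proof uses the change of variables of Minty (1962).

LEMMA 2.2. *Let $f$ be smooth. If for each $x$ there is a $D\in\mathcal D$ with $Df'(x)\succeq0$, then $f$ is a $P_*(\tau)$-function.*

PROOF. Let $w=f'(x)v$. By (2),
$$v^Tw+\tfrac\omega2(\|v\|^2+\|w\|^2)\ge0,\tag{3}$$
which is equivalent to $\|v-w\|^2\le K\|v+w\|^2$. In particular $2\|v\|\le(1+\sqrt K)\|v+w\|$, so $I+f$ is a diffeomorphism by Lemma 2.1. The derivative of $(I-f)(I+f)^{-1}$ has norm at most $\sqrt K$ on $R^n$, so this map is $\sqrt K$-Lipschitz. Hence (3) also holds for $v=x-u$ and $w=f(x)-f(u)$.

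For any positive diagonal $\Lambda$, the map $x\mapsto\Lambda f(\Lambda x)$ satisfies the hypothesis too. Therefore, for the same $v$ and $w$,
$$v^Tw+\tfrac\omega2(\|\Lambda^{-1}v\|^2+\|\Lambda w\|^2)\ge0.$$
Taking the infimum over $\Lambda$ gives $v^Tw+\omega\|v\circ w\|_1\ge0$. $\square$

We use the standard logarithmic cutoff. Given $\delta,\eta>0$, a *$(\delta,\eta)$-cutoff* is a smooth $\lambda:R\to[0,1]$ that equals $1$ on a neighborhood of $(-\infty,0]$, vanishes on $[\delta,\infty)$, and satisfies $|t\lambda'(t)|\le\eta$. To obtain one, take a smooth $\lambda_0:R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Then set $\lambda(t)=\lambda_0(\eta'\log(t/\delta))$ for $t>0$, with $\eta'>0$ small.

LEMMA 2.3. *Let $S$ be a nonempty compact convex subset of an open set $V$. There is an open set $V_0$, $S\subset V_0\subseteq V$, with the following property. Suppose that $p\in V_0$, that $w^T(s-p)<0$ for all $s\in S$, and that $D\in\mathcal D$. Then there is a smooth strongly convex $h:R^n\to R$ such that $h<0$ on $S$, $h>1$ outside $V$, and*
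$$h(x)=w^T(x-p)+\tfrac12(x-p)^TD(x-p)\quad\text{near }p.$$

PROOF. Choose $\delta>0$ such that $\mathrm{dist}(x,S)<4\delta$ implies $x\in V$. Let $h_0$ be the convolution of $[\mathrm{dist}(\cdot,S)-2\delta]_+$ with a smooth probability density supported in the ball of radius $\delta$. Then $h_0$ is smooth and convex, vanishes on $V_0=\{x:\mathrm{dist}(x,S)<\delta\}$, and is at least $\delta$ outside $V$.

For $\alpha\in(0,1)$, take a smooth $\beta$ with $\beta(0)=\beta'(0)=0$ and $\alpha\le\beta''\le1$, such that $\beta''=1$ near $0$ and $\beta''=\alpha$ outside $[-\alpha,\alpha]$. Since $0\le\beta(t)\le\alpha|t|+\alpha t^2/2$, the function
$$h_1(x)=w^T(x-p)+\sum_i d_i\beta(x_i-p_i)$$
is negative on $S$ for small $\alpha$. It is strongly convex, hence bounded below. Take $h=h_1+Lh_0$ with $L$ large. $\square$

Let $\zeta(t)=\exp(-1/t)$ for $t>0$ and $\zeta(t)=0$ for $t\le0$. Suppose that $h$ is smooth and strongly convex and that $C=\{h\le0\}$ is a nonempty subset of $R^n_{++}$. Define
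$$F_h=\zeta(h)\nabla h.$$
Its Taylor series vanishes at every point of $C$. Outside $C$ we have $F_h'=\zeta'(h)\nabla h\nabla h^T+\zeta(h)\nabla^2h\succ0$. Thus $F_h$ is monotone.

Moreover, $\mathrm{SOL}(F_h)=C$. Indeed, if $u\in C$ and $x\notin C$, then $(x-u)^TF_h(x)>0$ by convexity, which is impossible for a solution $x$. By Lemma 2.3 with $V=R^n_{++}$ and any $p\in V_0\setminus S$, every nonempty compact convex $S\subset R^n_{++}$ lies in the interior of such a set $C$. For a ball we write
$$F_{c,\rho}(x)=\zeta\big(\tfrac12(\|x-c\|^2-\rho^2)\big)(x-c).$$

**3. Contact pairs and an interpolation theorem.** Fix a local homotopy $\mathcal H$. We record its behavior on the test functions $\varepsilon F_{c,\rho}$, and then build one $P_*(\tau)$-function that contains small pieces of infinitely many of them.

DEFINITION 3.1. A pair $(p,\nu)\in R^{2n}$ with $\|\nu\|=1$ is a *contact pair* if there are $\rho>0$ and sequences $\theta_j\to0$, $0<\varepsilon_j\to0$, $c^j\to p-\rho\nu$, and $x^j\to p$ such that
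$$\|x^j-c^j\|>\rho,\qquad x^j\in\mathcal H_{\theta_j}(\varepsilon_jF_{c^j,\rho}).$$
Let $\mathcal E$ be the closure of the set of contact pairs. A point $u$ of a compact convex set $S$ is *accessible* if there are pairs $(p,\nu)\in\mathcal E$, with $p$ arbitrarily close to $u$, each of which satisfies
$$\nu^TD(s-p)<0\quad\text{for all }s\in S\tag{4}$$
for some $D\in\mathcal D$.

THEOREM 3.1. *Let $\mathcal H$ be local, and let $u,u'$ be accessible points of a compact convex set $S\subset R^n_{++}$. Then there is a smooth $P_*(\tau)$-function $f$ with $\mathrm{SOL}(f)=S$ and $u,u'\in\Omega(f)$.*

We build $f$ on a decreasing sequence of convex sets. This general plan is familiar from convex interpolation; see Bolte and Pauwels (2022), who credit de Finetti, Fenchel, and Torralba. Here we must also change the weight $D$ from one layer to the next, and reproduce a test function exactly on an open set.

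Let $C$ be compact and convex, and let $D\in\mathcal D$. A smooth map $g$ is *of type $(C,D)$* if

- $g=0$ and $g'=0$ on $C$;
- for each $x\notin C$ there is a $D(x)\in\mathcal D$ with $D(x)g'(x)\succ0$;
- one can take $D(x)=D$ for all $x\notin C$ sufficiently close to $C$.

For example, $F_h$ is of type $(\{h\le0\},I)$.

LEMMA 3.1. *Let $u\in S$ be accessible, let $f$ be of type $(C_0,D_0)$, and let $k\ge1$ be an integer. Let $V,V'$ be open sets with $S\subset V\subset C_0\subset V'$. Then there are a map $\bar f$ of some type $(C,D)$, a number $\theta<1/k$, and a point $\bar x\notin C$ such that*

(a) *$S\subset\mathrm{int}\,C$ and $C\subset V$;*

(b) *$\bar f-f$ has compact support in $V'$ and $C^k$-norm at most $2^{-k}$;*

(c) *$\bar x\in\mathcal H_\theta(\bar f)$ and $\|\bar x-u\|<1/k$.*

PROOF. *Step 1: A convex function.* Take $V_0$ from Lemma 2.3. Since $S$ is compact, (4) persists under small changes of $(p,\nu,D)$. Hence (4) holds for some $D=\mathrm{diag}(d)\in\mathcal D^\circ$ and some contact pair $(p,\nu)$ with $p\in V_0$ and $\|p-u\|<1/k$. Let $\rho,\theta_j,\varepsilon_j,c^j,x^j$ be as in Definition 3.1, and put $c=p-\rho\nu$.

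Let $h$ be given by Lemma 2.3 with $w=\rho D\nu$, and choose $\alpha>0$ with $\nabla^2h\succeq\alpha I$. Define
$$\xi_i(x)=\tfrac12\big((x_i-c_i)^2-(p_i-c_i)^2\big),\qquad i=1,\dots,n.$$
Then $h=d^T\xi$ near $p$, while $e^T\xi(x)=\frac12(\|x-c\|^2-\rho^2)$.

*Step 2: Changing the weight.* Let $\lambda$ be a $(1/2,\eta)$-cutoff, and put
$$W(t)=\lambda(t)D^{-1}+(1-\lambda(t))D_0^{-1}.$$
Then $W(t)^{-1}\in\mathcal D$. Since $\{h\le1/2\}$ is compact, we can take $\eta$ so small that
$$\|tW(t)^{-1}W'(t)\nabla h(x)\|\le\sqrt\alpha\quad\text{whenever }t=h(x).\tag{5}$$
Choose $\gamma\in(0,1/2)$ such that $W(t)=D^{-1}$ for $t\le\gamma$ and $h<-2\gamma$ on $S$.

*Step 3: Bending the level sets near $p$.* The map $\xi$ has finitely many zeros. Choose a closed ball $U$ centered at $p$ that contains no other zero. Take it so small that $h=d^T\xi$, $|d^T\xi|<\gamma$, and $|e^T\xi|<\gamma$ on a neighborhood of $U$. Let $\tilde\lambda$ be a $(\delta,\tilde\eta)$-cutoff with $\delta<\min_{\partial U}\|\xi\|$, and put
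$$\Psi(z)=d^Tz+\tilde\lambda(\|z\|)(e-d)^Tz.$$
The gradient $\nabla\Psi$ stays within $\tilde\eta\|e-d\|$ of the segment joining $d$ and $e$. Since $D,I\in\mathcal D^\circ$, a small $\tilde\eta$ ensures that $\mathrm{diag}(\nabla\Psi(z))\in\mathcal D$ for all $z$.

Set $\tilde h=\Psi(\xi)$ on $U$ and $\tilde h=h$ elsewhere. This function is smooth and equals $e^T\xi$ near $p$. On $U$ it satisfies $|\tilde h|<\gamma$ and
$$\nabla\tilde h(x)=D(x)(x-c),\qquad D(x):=\mathrm{diag}(\nabla\Psi(\xi(x)))\in\mathcal D.\tag{6}$$

*Step 4: The new layer.* The numbers $t_j=\frac12(\|x^j-c^j\|^2-\rho^2)$ are positive and tend to $0$, so we may assume $t_j<\gamma$. Choose a smooth $\chi_j$ such that
$$\chi_j=0\text{ on }(-\infty,-2\gamma],\qquad\chi_j'>0\text{ on }(-2\gamma,\infty),\qquad\chi_j=\zeta\text{ on }[t_j/2,\infty),$$
and $\|\chi_j-\zeta\|_{C^k}\le1$. For instance, multiply $\zeta(t+2\gamma)$ by a $(t_j/2,1)$-cutoff and add a sufficiently small positive multiple of the product to $\zeta(t)$. Define
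$$G_j(x)=\chi_j(\tilde h(x))\,W(h(x))\nabla h(x),\qquad C_*=\{h\le-2\gamma\}.$$

Both $G_j$ and $G_j'$ vanish on $C_*$. Near $U$ we have $G_j=\chi_j(\tilde h)(x-c)$, so (6) gives
$$D(x)G_j'(x)=\chi_j'(\tilde h)\nabla\tilde h\nabla\tilde h^T+\chi_j(\tilde h)D(x)\succ0\qquad(x\in U).$$
For $x\notin U\cup C_*$ and $v\ne0$, write $t=h(x)$ and $\beta=\nabla h(x)^Tv$. Then
$$v^TW(t)^{-1}G_j'(x)v=\chi_j'(t)\beta^2+\chi_j(t)\big[v^T\nabla^2h\,v+\beta\,v^TW(t)^{-1}W'(t)\nabla h\big].$$
If $t\le\gamma$, then $W'(t)=0$ and this quantity is positive. If $t>\gamma$, then $\chi_j'(t)=\chi_j(t)/t^2$, and by (5) the quantity is at least
$$\chi_j(t)\big[(\beta/t)^2+\alpha\|v\|^2-\sqrt\alpha\,\|v\|\,|\beta|/t\big]>0.$$
Thus $G_j$ is of type $(C_*,D)$, and $D_0G_j'\succ0$ wherever $h>1/2$.

Put $g_j(x)=G_j(x-c^j+c)$ and $C^j=C_*+c^j-c$. For large $j$ we have $S\subset\mathrm{int}\,C^j$, $C^j\subset V$, $x^j\in V$, and $D_0g_j'\succ0$ outside $V$. Also, $x^j-c^j+c$ eventually lies in the neighborhood of $p$ where $\tilde h=e^T\xi$, and $\chi_j=\zeta$ near $t_j$. Hence
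$$g_j=F_{c^j,\rho}\quad\text{near }x^j.\tag{7}$$
In particular $g_j(x^j)\ne0$, so $x^j\notin C^j$.

*Step 5: Gluing.* Choose a smooth $\psi$ with compact support in $V'$ such that $\psi=1$ on an open set $N\supset C_0$ and $D_0f'\succ0$ on $\mathrm{supp}\,\psi\setminus C_0$. Put
$$\bar f=f+\varepsilon_j\psi g_j.$$
The maps $\psi g_j$ are bounded in $C^k$ uniformly in $j$, so (b) holds for large $j$.

On $C_0$ we have $\bar f=\varepsilon_jg_j$ and $\bar f'=\varepsilon_jg_j'$. On $N\setminus C_0$, both $D_0f'$ and $D_0g_j'$ are positive definite. On the compact set $\mathrm{supp}\,\psi\setminus N$ we have $D_0\bar f'\succ0$ for large $j$, because $\varepsilon_j\to0$. Elsewhere $\bar f=f$. Hence $\bar f$ is of type $(C^j,D)$.

Finally, (7) shows that $\bar f=\varepsilon_jF_{c^j,\rho}$ near $x^j$. By locality, $x^j\in\mathcal H_{\theta_j}(\bar f)$. Take $(C,\theta,\bar x)=(C^j,\theta_j,x^j)$ with $j$ large. $\square$

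PROOF OF THEOREM 3.1. Start with $f_0=F_h$, whose zero set $C_0\subset R^n_{++}$ contains $S$ in its interior. For $k=1,2,\dots$, apply Lemma 3.1 to $f_{k-1}$, using $u$ for odd $k$ and $u'$ for even $k$. Denote the results by $f_k,C_k,\theta_k,\bar x^k$. At step $k$ take
$$V=\{x\in\mathrm{int}\,C_{k-1}:\mathrm{dist}(x,S)<1/k\},$$
$$V'=\{x\in R^n_{++}:\mathrm{dist}(x,C_{k-1})<1/k\}\setminus\{\bar x^1,\dots,\bar x^{k-1}\}.$$
This is allowed because the sets $C_l$ decrease and $\bar x^l\notin C_l$.

By (b), the maps $f_k$ converge with all derivatives to a smooth map $f$. It has the same Taylor series at $\bar x^k$ as $f_k$. Hence $\bar x^k\in\mathcal H_{\theta_k}(f)$, and so $u,u'\in\Omega(f)$.

On $S$ we have $f=0$ and $f'=0$. If $x\notin S$, then for large $k$ we have $x\notin C_k$ and $f=f_k$ near $x$. Hence $D(x)f'(x)\succ0$ for some $D(x)\in\mathcal D$. By Lemma 2.2, $f$ is a $P_*(\tau)$-function.

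It remains to exclude solutions outside $S$. On the boundary of $R^n_+$ we have $f=f_0$, so no solution lies there. Suppose that $x\in R^n_{++}\setminus S$ and $f(x)=0$. Since $f'(x)$ is nonsingular, there are points $x_t\to x$, as $t\downarrow0$, with $f(x_t)=-t(x-u)$. Then
$$t^{-1}(x_t-u)\circ(f(x_t)-f(u))\to-(x-u)\circ(x-u)\notin\mathcal A.$$
This contradicts the $P_*(\tau)$ property, since $\mathcal A$ is a closed cone. $\square$

**4. Nonconvergence of local homotopies.** We now prove the main result.

THEOREM 4.1. *Let $n\ge2$ and $\tau>0$, and let $\mathcal H$ be a local homotopy on $R^n$. At least one of the following holds.*

(a) *There is a smooth monotone $f$, with a nonempty compact convex solution set in $R^n_{++}$, such that $\Omega(f)\cap\mathrm{SOL}(f)$ is empty or has more than one point.*

(b) *There is a smooth $P_*(\tau)$-function $f$ whose solution set is a nondegenerate segment in $R^n_{++}$, with both endpoints in $\Omega(f)$.*

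In particular, a local homotopy that converges on solvable monotone problems, as (1) does, satisfies (b) for every $\tau>0$. The direction $\nu$ in a contact pair may depend on $p$ very irregularly. A category argument nevertheless produces a suitable segment.

LEMMA 4.1. *Let $n\ge2$. Suppose that the points $p$ occurring in contact pairs are dense in a nonempty open set $O$. Then $O$ contains a nondegenerate segment whose endpoints are both accessible.*

PROOF. To each unit vector $\nu$ we attach a vector $z\ne0$, matrices $D^+,D^-\in\mathcal D$, and a compact set $N(\nu)\ni\nu$ of unit vectors such that
$$\mu^TD^+z\le0\le\mu^TD^-z,\qquad\mu^TD^\pm\nu>0\qquad\text{for all }\mu\in N(\nu).\tag{8}$$

*Case 1: $\nu=\pm e^i$.* Take $z=e^l$ with $l\ne i$, $D^\pm=I$, and $N(\nu)=\{\nu\}$.

*Case 2: $\nu_i\nu_l\ne0$ for some $i\ne l$.* Take $z=e^i/\nu_i-e^l/\nu_l$. Obtain $D^+$ and $D^-$ from $I$ by changing the $l$th and the $i$th diagonal entry, respectively, to $K$. Then $\nu^TD^\pm z=\mp\tau$. All inequalities in (8) are strict at $\mu=\nu$, so $N(\nu)$ can be taken to be a neighborhood of $\nu$ in the sphere.

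Only finitely many vectors fall under Case 1, so countably many of the sets $N(\nu)$ cover the sphere. By density and compactness, every $p\in O$ occurs in a pair of $\mathcal E$. Hence $O$ is covered by countably many relatively closed sets
$$\{p\in O:\ (p,\mu)\in\mathcal E\text{ for some }\mu\in N(\nu)\}.$$
By Baire's theorem, one of them contains an open ball. Take the corresponding $\nu,z,D^\pm$, and a segment $S$ in that ball with endpoints $u$ and $u'=u+tz$, where $t>0$.

For small $\delta>0$, let $p=u+\delta\nu$ and choose $\mu\in N(\nu)$ with $(p,\mu)\in\mathcal E$. For $s=u+t'z\in S$, (8) gives
$$\mu^TD^+(s-p)=t'\mu^TD^+z-\delta\mu^TD^+\nu<0.$$
So $u$ is accessible. The same argument with $p=u'+\delta\nu$, $s=u'-t'z$, and $D^-$ shows that $u'$ is accessible. $\square$

PROOF OF THEOREM 4.1. Assume that (a) fails, and consider the limit set $\Omega(0)$ of the zero map. If it contained two points of $R^n_{++}$, we could choose $F_h$ vanishing near both. By locality, both would lie in $\Omega(F_h)\cap\mathrm{SOL}(F_h)$, and (a) would hold. Hence there is an open ball $O\subset R^n_{++}$ disjoint from $\Omega(0)$.

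Let $C\subset O$ be any closed ball, with center $c$ and radius $\rho>0$. For $\varepsilon>0$, the map $\varepsilon F_{c,\rho}$ is monotone with solution set $C$. Its limit set therefore contains a point $p(\varepsilon)\in C$, which is a limit of points of $\mathcal H_\theta(\varepsilon F_{c,\rho})$ with $\theta\to0$.

Any of these points that lies in $C$ also belongs to $\mathcal H_\theta(0)$, because the Taylor series of $\varepsilon F_{c,\rho}$ vanishes on $C$. Since $p(\varepsilon)\notin\Omega(0)$, the points eventually lie outside $C$, and $p(\varepsilon)\in\partial C$.

Choose $\varepsilon_j\to0$ with $p(\varepsilon_j)\to p$. A diagonal choice of the approximating points shows that $(p,(p-c)/\rho)$ is a contact pair. Since $C$ was arbitrary, Lemma 4.1 applies to $O$, and Theorem 3.1 gives (b). $\square$

**5. Size of the oscillation.** The category argument gives no estimate of the length of the segment. For regular homotopies we obtain bounds that do not depend on the homotopy.

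THEOREM 5.1. *Let $\mathcal H$ be a regular homotopy on $R^n$, and let $\tau>0$.*

(a) *If $n\ge3$, then $\mathrm{osc}(\mathcal H,\tau)\ge\omega^2/84$.*

(b) *For each $\varepsilon>0$ there is an $n_0$, depending only on $\varepsilon$, such that $\mathrm{osc}(\mathcal H,\tau)\ge(1-\varepsilon)\omega$ whenever $n\ge n_0$.*

We first show that a regular homotopy must act on each coordinate separately.

LEMMA 5.1. *Let $\mathcal H$ be regular. There are maps $R_\theta(t)=(R_{\theta,1}(t_1),\dots,R_{\theta,n}(t_n))^T$, with continuous nondecreasing components, such that $(t-R_\theta(t),-R_\theta(t))\in\Gamma_\theta$ for all $t\in R^n$. Moreover, if $t>0$, $\theta_j\to0$, $R_{\theta_j}(t)\ne0$, and $R_{\theta_j}(t)/\|R_{\theta_j}(t)\|\to r$, then $(t,-r)$ is a contact pair.*

PROOF. Let $(x,y),(x',y')\in\Gamma_\theta$, and put $z=x-x'$ and $w=y-y'$. Suppose that $z_iw_i>0$ for some $i$. The matrix $M=I+(w-z)(e^i)^T/z_i$ maps $z$ to $w$, and each of its principal minors is $1$ or $w_i/z_i$. So an affine map with a $P$-matrix passes through both points, contrary to Definition 1.2(b). Hence $z\circ w\le0$.

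Applying Definition 1.2(b) to $f(x)=x-t$ gives a unique $(x,y)\in\Gamma_\theta$ with $x-y=t$. Put $R_\theta(t)=-y$. For two vectors $t,t'$, the inequality $z_iw_i\le0$ reads $w_i^2\le-w_i(t_i-t_i')$. Thus $-y_i$ is a nondecreasing 1-Lipschitz function of $t_i$ alone.

For the last assertion, put $y^j=-R_{\theta_j}(t)$ and $x^j=t+y^j$. By Definition 1.2(c), $y^j\to0$. Let $\varepsilon_j=\|y^j\|^{1/2}$, and define $s_j>1$ by $s_j\zeta((s_j^2-1)/2)=\varepsilon_j$. Then $s_j\to1$. With $c^j=x^j-s_jy^j/\|y^j\|$ we have $\varepsilon_jF_{c^j,1}(x^j)=y^j$, so Definition 3.1 is satisfied with $\rho=1$. $\square$

Fix a sequence $\theta_j\to0$ and write $R^j=R_{\theta_j}$. We pass to subsequences without changing notation. Call a bounded open box $I_1\times\dots\times I_n\subset R^n_{++}$ *signed* if $R^j(t)$ has the same sign vector $\sigma\in\{-1,0,1\}^n$ for all $j$ and all $t$ in the box. In that case $|R_i^j|$ is nondecreasing on $I_i$ if $\sigma_i=1$, and nonincreasing if $\sigma_i=-1$.

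A nondecreasing function has constant sign on at least one of any three disjoint intervals. So, given three disjoint candidates for each $I_i$, some choice is signed along a subsequence. In particular, a coordinate that is not needed can be confined to an interval arbitrarily close to $0$. We call such a coordinate *idle*, and give it equal values at the two points constructed below.

DEFINITION 5.1. Distinct points $p,q$ are *linked* if, along some subsequence, they lie in a signed box with one of two properties. Either $\sigma=0$, or
$$\pm\,r\circ(q-p)\in\mathcal A$$
for every $t$ in the box and every cluster point $r$ of $R^j(t)/\|R^j(t)\|$.

Since $\mathcal A$ is a closed cone, distinct points $p,q$ of a signed box are linked if there are vectors $z^j\to q-p$ such that
$$\pm\,R^j(t)\circ z^j\in\mathcal A\quad\text{for all }j\text{ and all }t\text{ in the box}.\tag{9}$$

LEMMA 5.2. *If $p$ and $q$ are linked, then $\mathrm{osc}(\mathcal H,\tau)\ge\|p-q\|/\|p+q\|$.*

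PROOF. If $\sigma=0$, then $(p,0),(q,0)\in\Gamma_{\theta_j}$. Thus $p,q\in\Omega(F_h)\cap\mathrm{SOL}(F_h)$ for any $F_h$ vanishing at both points.

Otherwise, let $S$ be the segment joining $p$ and $q$. Put $t=p-\delta\sigma$ with $\delta>0$ small, and let $r$ be a cluster point of $R^j(t)/\|R^j(t)\|$. Then $\sigma_ir_i=|r_i|$. By (2), $r^TD(q-p)\ge0$ for some $D\in\mathcal D$. Hence
$$r^TD(s-t)\ge\delta\sum_i d_i|r_i|>0\quad\text{for all }s\in S.$$
Since $(t,-r)$ is a contact pair, $p$ is accessible. By symmetry, so is $q$. Now apply Theorem 3.1. $\square$

The next two lemmas produce linked points. The first applies when several components of $R^j$ vary slowly.

LEMMA 5.3. *Consider a signed box with $I_1=\dots=I_m$, where $m\ge2$. Suppose that $\sup_{I_i}|R_i^j|\le K\inf_{I_i}|R_i^j|$ for all $i\le m$ and all $j$. If $0<\ell<|I_1|$, there are linked points $p,q$, symmetric about the center of the box, with $\|p-q\|\ge\ell\sqrt{m-1}$.*

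PROOF. Put $c_i^j=\sigma_i\inf_{I_i}|R_i^j|$ for $i\le m$. Let $z^j$ be a vertex of the nonempty polytope $\{z\in[-\ell,\ell]^m:(c^j)^Tz=0\}$. At least $m-1$ of its components equal $\pm\ell$. Extend $z^j$ by zeros to $R^n$.

For $t$ in the box and $i\le m$, we can write $c_i^j=d_iR_i^j(t_i)$ with $d_i\in[1/K,1]$. So (9) holds by (2). Pass to a subsequence with $z^j\to z$, and displace the center of the box by $\pm z/2$. $\square$

In the second lemma, two large components are balanced against each other. The slack in the $P_*$ inequality then allows the other coordinates to move. The choice of subintervals follows the idea of Borel's growth lemma.

LEMMA 5.4. *Consider a signed box with $|I_1|=|I_2|=\ell$. Let $p_i,q_i\in I_i$ be given for $i\ge3$, with $p_i\ne q_i$ for some $i$. Suppose that there are numbers $\mu_j\ge0$ such that*
$$|R_i^j|\ge\mu_j\text{ on }I_i\ \ (i=1,2),\qquad\sum_{i\ge3}|q_i-p_i|\sup_{I_i}|R_i^j|\le\frac{\omega^2\ell\mu_j}{4}.\tag{10}$$
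*Then $p_i,q_i\in I_i$ can be chosen for $i=1,2$ so that $p$ and $q$ are linked.*

PROOF. If $\mu_j=0$ along a subsequence, take $p_i=q_i$ for $i=1,2$. Then $R^j(t)\circ(q-p)=0$, and (9) holds. So assume $\mu_j>0$. Put $L=\sqrt K$, and note that $\omega\le L-1$.

Fix $i\in\{1,2\}$, let $m_i$ be the midpoint of $I_i$, and put
$$s_k=m_i-\tfrac12\sigma_i\ell L^{-k},\qquad k=0,1,\dots.$$
The sequence $|R_i^j(s_k)|$ is nondecreasing in $k$, bounded, and at least $\mu_j$. Hence there is a first $k=k_i(j)$ with $|R_i^j(s_{k+1})|\le L|R_i^j(s_k)|$. For this $k$,
$$w_i^j:=|R_i^j(s_k)|\ge L^k\mu_j.\tag{11}$$

*Case 1: $k_i(j)\to\infty$ along a subsequence, for some $i\in\{1,2\}$.* Replace $I_i$ by its open half that does not contain the points $s_k$. There $|R_i^j|/\mu_j\to\infty$ by (11). Take $p_1=q_1$ and $p_2=q_2$ in the new box. By (10), every cluster point $r$ satisfies $r\circ(q-p)=0$.

*Case 2: $k_1(j)$ and $k_2(j)$ are constant along a subsequence.* For $i=1,2$, replace $I_i$ by the open interval between the corresponding $s_k$ and $s_{k+1}$. On it, $w_i^j\le|R_i^j|\le Lw_i^j$. Put $A_j=(1-1/L)\ell\mu_j/4$ and
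$$z_1^j=\sigma_1A_j/w_1^j,\qquad z_2^j=-\sigma_2A_j/w_2^j,\qquad z_i^j=q_i-p_i\quad(i\ge3).$$
For $t$ in the new box, the first two components of $R^j(t)\circ z^j$ have opposite signs and moduli in $[A_j,LA_j]$. By (10), the moduli of the other components sum to at most
$$(L-1)^2\ell\mu_j/4=(K-L)A_j.$$
Thus (9) holds. By (11), $|z_i^j|$ is at most half the length of the new $I_i$ for $i=1,2$. Pass to a limit $z^j\to z$, and place $p_i,q_i$ symmetrically in that interval with $q_i-p_i=z_i$. $\square$

PROOF OF THEOREM 5.1. (a) Choose a signed box in which each of $I_1,I_2,I_3$ is one of $(0,2)$, $(2,4)$, $(4,6)$, and the other coordinates are idle. Let $m_i$ be the midpoint of $I_i$. After passing to a subsequence and renumbering, $\mu_j:=|R_3^j(m_3)|\le|R_i^j(m_i)|$ for $i=1,2$.

Replace $I_3$ by an open half on which $|R_3^j|\le\mu_j$, and $I_1,I_2$ by open halves on which $|R_i^j|\ge\mu_j$. Lemma 5.4 applies with $\ell=1$ and $q_3-p_3=\omega^2/4$. Since $12\sqrt3<21$, we can arrange $\|p+q\|\le21$. Lemma 5.2 gives the assertion.

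(b) Let $0<\varepsilon<1/2$ and $\bar K=2/\varepsilon$, so that
$$\bar\omega:=(\bar K-1)/(\bar K+1)\ge1-\varepsilon.$$
It suffices to prove $\mathrm{osc}\ge(1-\varepsilon)^2\omega$ for $K\le\bar K$ and $n\ge n_0(\varepsilon)$. Indeed, osc is nondecreasing in $\tau$, so this gives $\mathrm{osc}\ge(1-\varepsilon)^3\omega$ for every $\tau$.

Choose an integer $m\ge2$, a number $B\ge1$, and an integer $N$, all depending only on $\varepsilon$, such that
$$\sqrt{1-1/m}\ge1-\varepsilon,\qquad(12B\bar K/\varepsilon)^2\le N\le B^{2+\varepsilon/2}/4.\tag{12}$$
This is possible for large $B$. Assume that $n\ge9(N+2+2m/\varepsilon)$.

Put $Q=K^{1-\varepsilon}$. Since $\omega=\tanh(\frac12\log K)$ and $\tanh$ is concave on $R_+$, we have $(Q-1)/(Q+1)\ge(1-\varepsilon)\omega$. Choose positive integral powers $T_+$ and $T_-$ of $Q$ such that
$$B\le\omega T_+\le B\bar K,\qquad\omega^2T_-^{\varepsilon/2}\ge16\bar K,\qquad T_-\ge3/\varepsilon.\tag{13}$$

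Take three disjoint intervals of the form $\big(s/(2\bar K),\,2\bar Ks\max\{T_+,T_-\}\big)$, where $s>0$. Along a subsequence, there is a set $G$ of at least $n/9$ indices whose components $R_i^j$ all have the same constant sign on the same one of these intervals. Measuring lengths in units of $s$ affects neither the hypotheses of Lemmas 5.3 and 5.4 nor the ratio $\|p-q\|/\|p+q\|$. So we write $s=1$.

Let $T=T_-$ if the common sign is negative, and $T=T_+$ otherwise. Write $T=Q^J$. For $0\le k<J$, call $i\in G$ *steady at $k$* if $\sup|R_i^j|\le K\inf|R_i^j|$ on $(Q^k,Q^{k+1})$. Along a subsequence, this property is independent of $j$.

Suppose that $m$ indices are steady at the same $k$. This always happens if the common sign is zero. Apply Lemmas 5.3 and 5.2 with all other coordinates idle. Letting the idle intervals tend to $0$ and $\ell$ tend to $Q^{k+1}-Q^k$, we obtain
$$\mathrm{osc}\ge\sqrt{1-1/m}\;\frac{Q-1}{Q+1}\ge(1-\varepsilon)^2\omega.$$

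Otherwise, fewer than $2m/\varepsilon$ indices are steady at more than $\varepsilon J/2$ values of $k$. At least $N+2$ indices of $G$ remain; call them *steep*. For a steep index, the monotone function $|R_i^j|$ changes between $1$ and $T$ by a factor of at least
$$K^{(1-\varepsilon/2)J}=T^{(1-\varepsilon/2)/(1-\varepsilon)}\ge T^{1+\varepsilon/2}.\tag{14}$$

*Case 1: The common sign is positive.* Along a subsequence, number $N+2$ steep indices as $1,\dots,N+2$ so that the first two have the largest values of $R_i^j(1)$. Make all other coordinates idle. Put
$$v_j=\max_{3\le i\le N+2}R_i^j(1),\qquad\mu_j=T^{1+\varepsilon/2}v_j,\qquad I_1=I_2=(T,2T).$$
For $3\le i\le N+2$, take $I_i=(1/(2\bar K),1)$, $q_i=3/4$, and $p_i=q_i/\bar K$. The first condition in (10) follows from (14). The second holds because the sum is at most
$$Nv_j\le B^{2+\varepsilon/2}v_j/4\le\omega^2T\mu_j/4.$$
Lemma 5.4 therefore gives linked points $p,q$.

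Let $Y\ge\sqrt N/2$ be the norm of the part of $p+q$ with indices $3,\dots,N+2$. The same part of $q-p$ has norm $\bar\omega Y$. For small idle intervals, the rest of $p+q$ has norm at most $6T$. By (12) and (13), $6T\le6B\bar K/\omega\le\varepsilon Y/\omega$. Hence
$$\mathrm{osc}\ge\frac{\bar\omega}{1+\varepsilon/\omega}\ge(1-\varepsilon)^2\omega.$$

*Case 2: The common sign is negative.* Along a subsequence, number three steep indices so that $v_j:=|R_3^j(T)|\le|R_i^j(T)|$ for $i=1,2$. Make all other coordinates idle. Take
$$I_1=I_2=(1/2,1),\qquad I_3=(T,2\bar KT),\qquad p_3=3T/2,\qquad q_3=\bar Kp_3,$$
and $\mu_j=T^{1+\varepsilon/2}v_j$. The first condition in (10) again follows from (14). The second follows from (13), since $2\bar KTv_j\le\omega^2\mu_j/8$.

For the resulting linked points, $q_3-p_3=\bar\omega(p_3+q_3)$ and $p_3+q_3\ge T$. For small idle intervals, the rest of $p+q$ has norm at most $3\le\varepsilon T$. Hence $\mathrm{osc}\ge\bar\omega/(1+\varepsilon)\ge(1-\varepsilon)^2\omega$. $\square$

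The constant $\omega$ in Theorem 5.1(b) cannot be increased, because (1) attains it. The upper estimate below refines the argument that leads to inequality (28) of Zhao and Li (2001).

THEOREM 5.2. *Let $n\ge2$ and $\tau>0$. For every $(a,b)\in R^n_{++}\times R^n$ and every $\phi$ as in* (1) *with $\theta/\phi(\theta)\to0$, the Homotopy* (1) *is regular and satisfies $\mathrm{osc}(\mathcal H,\tau)=\omega$.*

PROOF. Regularity follows from the results of Zhao and Li quoted in §1. Let $f$ be a $P_*(\tau)$-function, let $u\in\mathrm{SOL}(f)$, and let $(x,y)$ solve (1). Then
$$(x-u)\circ\Big(\frac{y}{1-\theta}-f(u)\Big)\le\frac{\theta a}{1-\theta},$$
and therefore
$$(x-u)\circ(f(x)-f(u))\le\phi(\theta)\,x\circ(u-x)+\frac{\theta}{1-\theta}\big(a+b\circ(u-x)\big).$$
So the right-hand side lies in $\mathcal A$. Divide by $\phi(\theta)$ and pass to the limit. This shows that $x\circ(u-x)\in\mathcal A$ for every $x\in\Omega(f)$.

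If $x,u\in\Omega(f)\cap\mathrm{SOL}(f)$, the same holds with their roles exchanged. Adding the two inequalities given by (2), we get
$$\|x-u\|^2\le\omega\sum_i(x_i+u_i)|x_i-u_i|\le\omega\|x+u\|\,\|x-u\|.$$
Thus $\mathrm{osc}\le\omega$.

For the reverse inequality, apply (1) to $f(x)=x-t$ with $t>0$. It gives $R_\theta(t)/\phi(\theta)\to t$, so $(t,-t/\|t\|)$ is a contact pair by Lemma 5.1. For $\delta>0$, let $S$ be the segment joining
$$p=(K,1,\delta,\dots,\delta)^T\quad\text{and}\quad q=(1,K,\delta,\dots,\delta)^T.$$
With $D=\mathrm{diag}(1,K,1,\dots,1)$ we have $p^TD(q-p)=0$. For $t=(1-\eta)p$ with $0<\eta<1$, it follows that
$$t^TD(s-t)=\eta(1-\eta)p^TDp>0\quad\text{for all }s\in S.$$
Hence $p$ is accessible, and by symmetry so is $q$. Theorem 3.1 gives $\mathrm{osc}\ge\|p-q\|/\|p+q\|$, and this ratio tends to $\omega$ as $\delta\to0$. $\square$

**6. Examples and the role of the assumptions.** The first example shows that Theorem 5.1(a) fails in the plane.

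EXAMPLE 6.1. Let $n=2$, and let $m$ be an odd positive integer. Let $\mathcal H_\theta(f)$ be the solution set of the complementarity problem for $f(x)+\theta x^m$, with the power taken componentwise. If $f$ is affine with a $P$-matrix, this map is a uniform $P$-function, so the solution exists and is unique (Moré 1974). Conditions (a) and (c) of Definition 1.2 are immediate. Thus $\mathcal H$ is regular.

Let $f$ be a $P_*(\tau)$-function, and let $x,u\in\Omega(f)\cap\mathrm{SOL}(f)$ be distinct. As in the proof of Theorem 5.2, both $x^m\circ(u-x)$ and $u^m\circ(x-u)$ lie in $\mathcal A$. This excludes $x\le u$ and $u\le x$, so we may assume that $u_1>x_1$ and $u_2<x_2$. Then
$$Kx_1^m(u_1-x_1)\ge x_2^m(x_2-u_2),\qquad Ku_2^m(x_2-u_2)\ge u_1^m(u_1-x_1).$$
It follows that $x_1,u_2>0$ and $(u_1/x_1)(x_2/u_2)\le K^{2/m}$. Each of the two ratios is therefore at most $K^{2/m}$, and
$$\mathrm{osc}(\mathcal H,\tau)\le\frac{K^{2/m}-1}{K^{2/m}+1}\le\frac{\log K}{m}.$$
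So the infimum of osc over regular homotopies in the plane is zero.

This infimum is not attained. Consider any regular homotopy in the plane. If two points $t>0$ each satisfy $R_\theta(t)=0$ for arbitrarily small $\theta$, both lie in $\Omega(F_h)\cap\mathrm{SOL}(F_h)$ for a suitable $h$. Otherwise, Lemma 5.1 supplies a contact pair at every $t>0$ with at most one exception, and Lemma 4.1 and Theorem 3.1 apply.

The second example shows that "smooth" cannot be replaced by "real analytic" in Theorem 4.1. The argument is a standard one; compare the treatment of polynomial maps by Sznajder and Gowda (1998).

EXAMPLE 6.2. Take $\phi(\theta)=\sqrt\theta$ in (1), and let $f$ be a real analytic $P_*(\tau)$-function with $\mathrm{SOL}(f)\ne\varnothing$. In the variable $s=\sqrt\theta\in(0,1/2)$, the graph of the trajectory is a bounded semianalytic set. Each component is then monotone for small $s$ (van den Dries and Miller 1996), so the trajectory converges.

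The assumptions $\tau>0$ and $n\ge2$ in Theorem 4.1 are also necessary. If $\tau=0$ or $n=1$, every $P_*(\tau)$-function is monotone, and (1) converges whenever a solution exists.

**7. Conclusions.** In two or more variables, the unconditional convergence that Zhao and Li obtained for solvable monotone problems does not extend to any class $P_*(\tau)$ with $\tau>0$. No fixed choice of barrier, smoothing function, regularizer, or parameter schedule restores it, even if the homotopy system uses derivatives of $f$ and the solution set is compact and convex. Among regular homotopies, the Zhao–Li trajectory has asymptotically the least worst-case oscillation as the dimension grows, namely $\tau/(2+\tau)$. For fixed $n\ge3$, we have shown that the optimal value lies between $\omega^2/84$ and $\omega$. We have not determined it exactly.
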